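# A SHORT ANALYSIS OF THE INFEASIBLE FULL-NEWTON STEP ALGORITHM WITH ONE CENTERING STEP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Darvay, Papp and Takács introduced an infeasible interior-point algorithm for linear optimization whose main iteration consists of one feasibility step and one centering step. They bounded its number of iterations under the assumption that the starting point dominates an optimal primal-dual pair. We give a short, self-contained proof of their theorem, for the same algorithm and with the same constant. One estimate handles both kinds of steps. It comes from comparing the new iterate with a point of the segment joining the old iterate to an optimal solution.

*Mathematics Subject Classification.* 90C05, 90C51.

*Key words and phrases.* Linear optimization, infeasible interior-point method, full-Newton step, iteration bound.

## 1. Introduction

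Infeasible interior-point methods (IIPMs) solve linear optimization (LO) problems from a positive starting point that may violate the equality constraints. Their convergence theory goes back to Kojima, Megiddo and Mizuno [5] and Zhang [11]. Roos [8] designed an IIPM with full-Newton steps, in which each feasibility step is followed by a few centering steps. Darvay [2] obtained a search direction by taking square roots in the centering equation, and Ahmadi, Hasani and Kheirfam [1] used it in the method of Roos. Darvay, Papp and Takács [3] showed that one centering step is enough with this direction. Their Theorem 7.6 is the subject of this paper.

The proof in [3] consists of eight lemmas, two of them quoted from [8], and five corollaries. It also uses the analysis of the feasible method in [2]. Its core is a chain of four estimates:

1. The new proximity is bounded by the norms of the scaled search directions.
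2. These norms are bounded through the intersection point $q$ of two affine spaces.
3. The norm of $q$ is bounded by the size of the iterates and their smallest product $x_is_i$.
4. The size of the iterates is bounded using an optimal solution.

Roos [9] gave a simplified method without centering steps, but its analysis keeps this chain. So does that of Kheirfam [4], for another direction. The recent analysis of Lee and Yun [6] for complementarity problems replaces $q$ by a decomposition of the direction, and still estimates both the scaled directions and the iterates.

We replace the chain by a direct comparison. The segment from the current iterate to an optimal solution contains a point with the same residuals as the next iterate. The orthogonality relation between these two points gives both positivity and the proximity bound. No scaled system, projection, norm bound on the iterates or lower bound on the products $x_is_i$ is needed. The centering step is a special case of the same lemma, and the induction reduces to the cycle $\frac14\to\frac12\to\frac14$ for the proximity. The only result used without proof is the duality theorem of LO.

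Several ingredients are known. The comparison point in Lemma 5.1 is the one classically used to bound the iterates (see [10, Chapter 6], [8] and [3, Lemma 6.7]). Our vector $h$ is $q_v/2$ in the notation of [2, 3], where the product formula in (7) appears. Permenter [7, Lemmas 2.2 and 3.3] uses the factorized form in (7) for a log-domain method, and compares the resulting point with a point of the central path. Proving positivity by continuity is also customary. The contribution here is inequality (9), which I have not found in the earlier analyses, and the resulting proof.

Products, quotients, square roots and inequalities of vectors are taken componentwise. We write $e$ for the all-one vector, $\|\cdot\|$ for the Euclidean norm and $\log$ for the natural logarithm.

Sections 2–4 describe the problem, its perturbations and the algorithm. Section 5 proves two lemmas, and Section 6 derives the theorem from them.

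## 2. The Linear Optimization Problem

Let $A\in\mathbb R^{m\times n}$ have rank $m$, and let $b\in\mathbb R^m$ and $c\in\mathbb R^n$. We study the pair

$$
(P)\quad \min\{c^Tx:\ Ax=b,\ x\ge0\},\qquad\quad
(D)\quad \max\{b^Ty:\ A^Ty+s=c,\ s\ge0\}.
$$

Both problems are assumed feasible. By the duality theorem they have optimal solutions $\bar x$ and $(\bar y,\bar s)$, and $\bar x\bar s=0$. As in [3], a number $\zeta>0$ is given such that $\|\bar x+\bar s\|_\infty\le\zeta$ for one such pair, which we fix. Thus

$$
0\le\bar x\le\zeta e,\qquad 0\le \bar s\le\zeta e,\qquad \bar x\bar s=0. \tag{1}
$$

A triple $(x,y,s)$ with $x,s\ge0$ is an *$\epsilon$-solution* if

$$
\max\{x^Ts,\ \|b-Ax\|,\ \|c-A^Ty-s\|\}<\epsilon .
$$

## 3. The Perturbed Problems

The starting point is $(x^0,y^0,s^0)=(\zeta e,0,\zeta e)$. Its residuals are $r_b^0=b-Ax^0$ and $r_c^0=c-A^Ty^0-s^0$. For $0\le\nu\le1$, let $\mathcal F_\nu$ be the set of triples $(x,y,s)$, of arbitrary signs, that satisfy the perturbed constraints

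$$
b-Ax=\nu r_b^0,\qquad c-A^Ty-s=\nu r_c^0 .
$$

We omit $y$ when it plays no role. The starting point lies in $\mathcal F_1$ and the optimal solution lies in $\mathcal F_0$. By linearity, for $0\le\alpha\le1$,

$$
(x,s)\in\mathcal F_\nu\quad\Longrightarrow\quad (1-\alpha)(x,s)+\alpha(\bar x,\bar s)\in\mathcal F_{(1-\alpha)\nu}. \tag{2}
$$

If $(x,s)$ and $(\tilde x,\tilde s)$ lie in the same $\mathcal F_\nu$, then $x-\tilde x$ is in the null space of $A$ and $s-\tilde s$ is in its row space. These differences are orthogonal, that is,

$$
x^Ts+\tilde x^T\tilde s=\tilde x^Ts+\tilde s^Tx. \tag{3}
$$

## 4. The Primal-Dual Algorithm

For $x,s>0$ and $\mu>0$, the proximity measure of [2] is

$$
\sigma(xs,\mu)=\|e-v\|,\qquad\text{where } v=\sqrt{\frac{xs}{\mu}} .
$$

Let $(x,y,s)\in\mathcal F_\nu$ with $x,s>0$, and let $0\le t<1$. The *$t$-step* adds to $(x,y,s)$ the solution of

$$
\begin{aligned}
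A\Delta x&=t\nu r_b^0,\\
A^T\Delta y+\Delta s&=t\nu r_c^0,\\
s\Delta x+x\Delta s&=2(\sqrt{\mu xs}-xs).
\end{aligned}\tag{4}
$$

This square system is nonsingular. Indeed, a solution of the homogeneous system has $\Delta x^T\Delta s=0$ and $\Delta s=-\frac sx\Delta x$. Hence $\Delta x=\Delta s=0$, and $\Delta y=0$ because $A$ has rank $m$.

The point reached by the $t$-step lies in $\mathcal F_{(1-t)\nu}$ and is an affine function of $t$. The step is always a full one, and $t$ is the fraction of the residuals that it removes. The feasibility step of [3] is the $\theta$-step, and the centering step is the $0$-step. Figure 1 states the algorithm of [3] with its default parameters.

> **Input:** $\epsilon>0$, $\zeta>0$ and $\theta=\frac1{8n}$.
>
> **begin**
>
> $\quad(x,y,s):=(\zeta e,0,\zeta e)$; $\ \mu:=\zeta^2$; $\ \nu:=1$;
>
> $\quad$**while** $\max\{x^Ts,\|b-Ax\|,\|c-A^Ty-s\|\}\ge\epsilon$ **do begin**
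>
> $\qquad$take the $\theta$-step;
>
> $\qquad\mu:=(1-\theta)\mu$; $\ \nu:=(1-\theta)\nu$;
>
> $\qquad$take the $0$-step;
>
> $\quad$**end**
>
> **end.**

FIGURE 1. The algorithm of Darvay, Papp and Takács

The relation $\mu=\nu\zeta^2$ holds at every step.

## 5. Analysis of the Algorithm

Throughout this section $0<\nu\le1$, $\mu=\nu\zeta^2$, and $(x,s)\in\mathcal F_\nu$ with $x,s>0$. We abbreviate $\sigma=\sigma(xs,\mu)$.

**Lemma 5.1** *We have $\bar x^Ts+\bar s^Tx\le x^Ts+n\mu$.*

*Proof.* Put $\hat x=(1-\nu)\bar x+\nu\zeta e$ and $\hat s=(1-\nu)\bar s+\nu\zeta e$. Applying (2) to the starting point gives $(\hat x,\hat s)\in\mathcal F_\nu$. By (1), $\bar x\le\hat x\le\zeta e$ and $\bar s\le\hat s\le\zeta e$, and for each $i$ one of $\hat x_i,\hat s_i$ equals $\nu\zeta$. Hence $\hat x_i\hat s_i\le\mu$, and (3) gives

$$
\bar x^Ts+\bar s^Tx\le\hat x^Ts+\hat s^Tx=x^Ts+\hat x^T\hat s\le x^Ts+n\mu. \qquad\square
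$$

The next lemma covers both steps of the algorithm.

**Lemma 5.2** *Let $t\ge0$ satisfy $\sigma^2+2nt<1$. Then the $t$-step produces vectors $x_+,s_+>0$ with $x_+^Ts_+\le n\mu$ and*

$$
\sigma\big(x_+s_+,(1-t)\mu\big)\le\frac{\sigma^2+3nt}{1-t}. \tag{5}
$$

*Proof.* For $0\le\alpha\le t$, let $(x(\alpha),s(\alpha))\in\mathcal F_{(1-\alpha)\nu}$ be the result of the $\alpha$-step. The last equation of (4) says that

$$
s\,x(\alpha)+x\,s(\alpha)=2\mu v. \tag{6}
$$

Dividing by $\mu v=xs/v$ shows that $v\,x(\alpha)/x$ and $v\,s(\alpha)/s$ have sum $2e$. So there is a vector $h(\alpha)$, continuous in $\alpha$, such that

$$
x(\alpha)=\frac xv\big(e+h(\alpha)\big),\qquad
s(\alpha)=\frac sv\big(e-h(\alpha)\big),\qquad
x(\alpha)s(\alpha)=\mu\big(e-h(\alpha)^2\big). \tag{7}
$$

We compare this point with $(\tilde x,\tilde s)=(1-\alpha)(x,s)+\alpha(\bar x,\bar s)$, which also lies in $\mathcal F_{(1-\alpha)\nu}$ by (2). From $\bar x^T\bar s=0$, Lemma 5.1 and $x^Ts=\mu\|v\|^2$ we get

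$$
\tilde x^T\tilde s=(1-\alpha)^2x^Ts+\alpha(1-\alpha)(\bar x^Ts+\bar s^Tx)\le(1-\alpha)\mu\|v\|^2+\alpha n\mu. \tag{8}
$$

Let $g(\alpha)=\bar x^Ts(\alpha)+\bar s^Tx(\alpha)$. By (6) and (7), relation (3) for the two points reads

$$
\mu\big(n-\|h(\alpha)\|^2\big)+\tilde x^T\tilde s=2(1-\alpha)\mu\,e^Tv+\alpha g(\alpha).
$$

Inserting (8) and using $\sigma^2=n-2e^Tv+\|v\|^2$, we obtain

$$
\|h(\alpha)\|^2+\frac{\alpha}{\mu}\,g(\alpha)\le(1-\alpha)\sigma^2+2n\alpha . \tag{9}
$$

In particular, $\|h(0)\|\le\sigma<1$. Whenever $\|h(\alpha)\|\le1$, the vectors $x(\alpha)$ and $s(\alpha)$ are nonnegative by (7). Then $g(\alpha)\ge0$, and (9) gives

$$
\|h(\alpha)\|^2\le\sigma^2+2nt<1. \tag{10}
$$

Thus the continuous function $\|h(\alpha)\|$ starts below $1$ and never equals $1$. It follows that (10) holds on all of $[0,t]$.

Take $\alpha=t$ and $h=h(t)$. By (7), $x_+,s_+>0$ and $x_+^Ts_+\le n\mu$. The vector $v_+=\sqrt{x_+s_+/((1-t)\mu)}$ satisfies $v_+^2=(e-h^2)/(1-t)$, so

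$$
\|e-v_+\|=\left\|\frac{e-v_+^2}{e+v_+}\right\|\le\|e-v_+^2\|=\frac{\|h^2-te\|}{1-t}\le\frac{\|h\|^2+nt}{1-t}. \tag{11}
$$

Together with (10), this proves (5). $\square$

## 6. Polynomiality of the Algorithm

**Corollary 6.1** *The algorithm in Figure 1 is well defined. Initially, and after each main iteration,*

$$
(x,y,s)\in\mathcal F_\nu,\qquad x,s>0,\qquad x^Ts\le n\mu,\qquad \sigma(xs,\mu)\le\tfrac14 .
$$

*Proof.* The starting point has these properties. Suppose that they hold before a main iteration. Since $\frac1{16}+2n\theta=\frac5{16}<1$, Lemma 5.2 applies with $t=\theta\le\frac18$. After the feasibility step and the update of $\mu$ and $\nu$, the iterate lies in $\mathcal F_\nu$, has $x,s>0$, and has proximity at most

$$
\frac{1/16+3/8}{7/8}=\frac12 .
$$

Now Lemma 5.2 applies with $t=0$. The centering step stays in $\mathcal F_\nu$ and gives $x,s>0$, $x^Ts\le n\mu$ and proximity at most $(\frac12)^2=\frac14$. $\square$

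We can now prove Theorem 7.6 of [3].

**Theorem 6.2** *Let (P) and (D) be feasible, and let $\zeta>0$ satisfy $\|\bar x+\bar s\|_\infty\le\zeta$ for some optimal solutions $\bar x$ and $(\bar y,\bar s)$. Put $M=\max\{n\zeta^2,\|r_b^0\|,\|r_c^0\|\}$ and let $0<\epsilon<M$. Then the algorithm in Figure 1 finds an $\epsilon$-solution in at most*

$$
16n\log\frac{M}{\epsilon}
$$

*interior-point iterations, this number being rounded up to an even integer.*

*Proof.* After $k\ge1$ main iterations, $\nu=(1-\theta)^k<\exp(-k\theta)$. By Corollary 6.1,

$$
\max\{x^Ts,\ \|b-Ax\|,\ \|c-A^Ty-s\|\}\le\nu M<M\exp\left(-\frac{k}{8n}\right).
$$

Hence the algorithm stops after at most $\lceil 8n\log(M/\epsilon)\rceil$ main iterations. Each of them consists of two interior-point iterations. $\square$

The following remarks are not needed for the proof.

**Remark 6.3** The rounding is left implicit in [3]. It cannot always be omitted: for $\epsilon$ just below $M$, the unrounded bound is less than one, although the starting point is not an $\epsilon$-solution. It can be omitted when $L=\log(M/\epsilon)\ge2$. In that case $k=\lfloor L/\theta\rfloor>L\frac{2-\theta}{2\theta}$, and the inequality $-\log(1-\theta)\ge\frac{2\theta}{2-\theta}$ gives $(1-\theta)^kM<\epsilon$. In the remaining cases, $\epsilon>M$ and $\epsilon=M$, the algorithm stops after zero and one main iterations, respectively.

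**Remark 6.4** The intermediate proximity bounds of [3] also follow. If $\sigma^2+2nt\le\frac7{16}$, then (10) gives $v_+\ge\frac34e$. The first inequality in (11), and hence (5), then improves by the factor $\frac47$. Starting from $\sigma<\frac1{16}$, the proximity after the feasibility step is at most

$$
\frac47\cdot\frac{1/256+3/8}{7/8}=\frac{97}{392}<\frac14 .
$$

After the centering step it is again below $\frac1{16}$. These are Corollaries 7.3 and 7.4 of [3].

## 7. Conclusion

The iteration bound of Darvay, Papp and Takács follows from two uses of the orthogonality relation (3). The first compares the current iterate with a point between the starting point and an optimal solution. The second compares the next iterate with a point between the current iterate and that solution. Together they give the recursion (5), which controls both the feasibility step and the centering step for every $n\ge1$.
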